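\documentclass[pra,amsmath,amssymb,onecolumn]{revtex4}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Random matrices and counting statistics of trapped Laughlin gases:\\
Gaussian fluctuations in curved convex domains in the pure phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the number of particles of a harmonically trapped two-dimensional Coulomb gas in a convex domain with smooth, positively curved boundary. At inverse temperature $\beta=2$ this gas describes free fermions in a rotating trap, and at $\beta=2m$ the Laughlin state of filling $1/m$. For every $\beta>0$ and almost every pure phase of any bulk thermodynamic limit, we prove a central limit theorem as the domain is dilated, together with an exact perimeter law for the variance. No clustering is assumed. For a finite gas and bulk domains of any diverging size, up to the macroscopic one, we prove Gaussian fluctuations for all but a vanishing fraction of the positions of the domain. In this regime the variance may be random; it is deterministic if the bulk limit is unique and pure.
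\end{abstract}

\maketitle

\section{Introduction}

Counting the particles in a region $A$ is one of the simplest ways to probe a many-body ground state. For free fermions the generating function of their number $N_A$,
\be
\chi(s)=\langle e^{-sN_A}\rangle ,
\ee
even determines all the R\'enyi entanglement entropies of $A$ \cite{KL,CMV}. Calabrese, Le Doussal and Majumdar \cite{CLM} treated $\chi$ as a random matrix average. They derived the leading entropy of a harmonically trapped gas from the fact that $N_A$ is asymptotically Gaussian. For free fermions this fact follows from the determinantal structure \cite{CL,Sosh,FL}. It is natural to ask whether it holds for interacting gases whose ground state is still a random matrix density.

In one dimension the relevant gases are of Calogero--Sutherland type \cite{SLMS}, and the answer is positive at every coupling \cite{Killip,BMP}. In two dimensions, free fermions in a rapidly rotating trap are described by the Ginibre ensemble \cite{Gin,LMS}. Their interacting counterparts are the Laughlin states \cite{Laughlin}, whose squared modulus is a Coulomb gas (the one-component plasma) at inverse temperature $\beta=4,6,\dots$. Here the question goes back to Martin and Yalcin \cite{MY}, who obtained Gaussian fluctuations with a variance proportional to the perimeter by \emph{assuming} that correlations cluster fast enough; see also \cite{Leb,JLM}. That assumption is not expected to hold at all couplings, since simulations show an ordering transition near $\beta=140$ \cite{CLWH}.

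Without clustering, central limit theorems are known at every $\beta$ for smooth linear statistics \cite{LS,BBNY,Ser}. They do not reach $N_A$, whose fluctuations come from the microscopic scale. Lebl\'e proved that the variance in a disc of radius $R$ is $o(R^2)$ \cite{L1}, and that bulk limits are translation invariant \cite{L2}. For bulk limits, Lachi\`eze-Rey improved the variance bound to $O(R)$ \cite{LR}. Boursier and Lebl\'e established a fluid phase by a method that requires $\beta\le2$ \cite{BL}. We know of no unconditional central limit theorem for $N_A$ in the literature at any fixed $\beta>2$.

In this paper we prove one at every $\beta>0$, for a harmonic trap and for convex domains with smooth, positively curved boundary. If the number of particles is sent to infinity first, $N_A$ is asymptotically Gaussian in almost every pure phase (Theorem \ref{th:bulk}). If the domain grows with the gas and stays in the bulk, the same holds for most of its positions, with a variance that may be random (Theorem \ref{th:finite}). The mechanism is general. For a stationary planar point process with fourth moments, a trivial tail and a variance of perimeter order already force a Gaussian limit (Theorem \ref{th:general}).

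The reason no rate of decorrelation is needed is the following. Up to small errors, the fluctuation of $N_A$ is a sum of local observables along the boundary. If the boundary is curved, the Fourier transform of the weights in this sum is $O(\sqrt R)$ at \emph{every} frequency. By Plancherel's theorem, any field that is small in mean square then contributes little, however strongly it is correlated. It is therefore enough that conditional expectations given the distant particles tend to zero. A Mermin--Wagner argument provides this at every temperature.

Several tools are borrowed. Martingale approximation is due to Gordin \cite{Gordin}, and Peligrad and Wu \cite{PW} showed that it needs no rate for Fourier sums at almost every frequency. Random normalisation was used for Gibbs fields in \cite{CJ}. The passage from smooth statistics to a variance $O(R)$ follows \cite{LR}. Area-preserving local translations were applied to this gas in \cite{L1,L2}, following \cite{Mermin,FP}.

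Section \ref{sec2} defines the model and states the results. Section \ref{sec3} contains the general argument for a Gaussian limit, and Sec.~\ref{sec4} applies it to the trapped gas in the two regimes. Section \ref{sec5} lists what remains open. The estimates on the cost of deforming the gas are proved in Appendix \ref{app}.

\section{Laughlin gases and random matrix theory}
\label{sec2}

We identify the plane with $\mathbb C$. In units where the mean density is one, the Laughlin wave function is
\be
\Psi(x_1,\dots,x_N)\propto\prod_{i<j}(x_i-x_j)^m\,e^{-\frac{\pi m}2\sum_j|x_j|^2}.
\ee
It describes fermions when $m$ is odd, and free fermions when $m=1$. Its squared modulus is the case $\beta=2m$ of the probability density proportional to $e^{-\beta H}$, where
\be
H=-\sum_{i<j}\ln|x_i-x_j|+\frac\pi2\sum_j|x_j|^2 .
\label{H}
\ee
From now on $\beta>0$ is arbitrary and fixed.

\subsection{The input from random matrix theory}

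Let $B(x,r)$ be the disc of centre $x$ and radius $r$. The gas fills the droplet $D=B(0,\sqrt{N/\pi})$. By the bulk we mean $\Omega_\delta=(1-\delta)D$ for some fixed $\delta\in(0,1)$. We write
\be
X=\sum_j\delta_{x_j},\qquad \nu=X-I_D\,dx,\qquad N_A=X(A),
\ee
where $I_D$ is the indicator function of $D$, and $X(\xi)=\int\xi\,dX$. Averages are denoted by $\E$, the corresponding norms by $\|\cdot\|_p$, and areas by $|\cdot|$. The Fourier transform is $\hat\xi(k)=\int e^{-ik\cdot x}\xi(x)dx$.

A \emph{bump at scale $\ell\ge1$} is a smooth function supported in a disc of radius $C\ell$ and obeying $|\nabla^j\xi|\le C_j\ell^{-j}$ for all $j\ge0$. Constants may depend on $\beta$, on $\delta$, on the shape of the domain and on the constants in this definition. We use two known facts about the gas.

First, for $N$ large and every bump $\xi$ at a scale $1\le\ell\le\sqrt N$ supported in $\Omega_\delta$,
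\be
\|\nu(\xi)\|_8\le C .
\label{input}
\ee
This follows from Corollary 2.1 of \cite{Ser}, which bounds an exponential moment and rests on the local laws of \cite{AS}. That corollary is stated for supports in a square, to which one reduces by a partition of unity. It centres $X$ by the thermal equilibrium measure, whose density on $\Omega_\delta$ is $1+O(1/N)$ in our units by Eq.~(2.8) of \cite{Ser}; this changes $\nu(\xi)$ by $O(1)$. In particular, $\|X(B(x,\ell))\|_8\le C\ell^2$ for discs in the bulk with $\ell\ge1$.

Second, the circular law holds \cite{CGZ}:
\be
\sup_{|g|\le1,\ |\nabla g|\le1}\ \frac1N\big|\nu\big(g(\cdot/\sqrt N)\big)\big|\longrightarrow0\quad\text{in probability}.
\label{circ}
\ee

\subsection{Scaling regimes and main results}

An \emph{oval} is a convex domain $A\subset B(0,1)$ whose boundary is smooth with everywhere positive curvature. For a unit vector $\theta$, let $\varrho(\theta)$ be the radius of curvature at the point with outer normal $\theta$, and let $a(\theta)=\sup_{x\in A}x\cdot\theta$. The classical stationary phase formula \cite{Herz} states that, as $t\to\infty$ and uniformly in $\theta$,
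\be
\hat I_A(t\theta)=\frac{\sqrt{2\pi}}{t^{3/2}}\Big[\sqrt{\varrho(\theta)}\,e^{-i(ta(\theta)-3\pi/4)}+\sqrt{\varrho(-\theta)}\,e^{i(ta(-\theta)-3\pi/4)}\Big]+O(t^{-5/2}).
\label{herz}
\ee
For the dilated domain $RA$ this gives
\be
|\hat I_{RA}(k)|^2\le CR\,\min(|k|^{-3},R^3).
\label{decay}
\ee
The object of study is the normalised count in the domain placed at $y$,
\be
Z(y)=\frac{N_{y+RA}-R^2|A|}{\sqrt R}.
\label{Z}
\ee

A \emph{bulk limit} is a subsequential limit in law of the configuration $\sum_j\delta_{x_j-y_N}$, where $y_N\in\Omega_\delta$ for some fixed $\delta$. Such limits exist by Eq.~\eqref{input}. Let $\cF_{x,L}$ be the $\sigma$-field generated by the particles at distance greater than $L$ from $x$, and let $\cT=\bigcap_L\cF_{0,L}$ be the tail $\sigma$-field. The \emph{pure phases} of a bulk limit $P$ are the conditional laws $P_\omega=P(\,\cdot\,|\cT)(\omega)$, so that $P=\int P_\omega\,P(d\omega)$.

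A stationary point process with locally finite second moments has an even spectral measure $\mu$, for which $\Var X(\xi)=\int|\hat\xi|^2d\mu$ whenever $\xi$ is bounded with compact support \cite{DVJ}. If $\mu=S(k)dk/(2\pi)^2$, we call $S$ the structure factor and set
\be
\sigma^2(A)=\frac1\pi\int_{\partial A}|dx|\int_0^\infty\frac{S(t\,n(x))}{t^2}\,dt ,
\label{sigma}
\ee
with $n(x)$ the unit normal. For the Ginibre ensemble $S(k)=1-e^{-|k|^2/4\pi}$, which gives the known value $|\partial A|/2\pi$, with $|\partial A|$ the perimeter. Below, $\cN$ is a standard Gaussian variable independent of everything else.

\begin{theorem}[Bulk regime]\label{th:bulk}
Let $\beta>0$ and let $P$ be a bulk limit of the gas \eqref{H}. For $P$-almost every $\omega$, the phase $P_\omega$ is translation invariant, has density one and has an absolutely continuous spectral measure. Under $P_\omega$, for every oval $A$ and as $R\to\infty$,
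\be
\frac{\Var N_{RA}}R\to\sigma_\omega^2(A)\in(0,\infty),\qquad Z(0)\to\sigma_\omega(A)\,\cN\quad\text{in law},
\ee
where $\sigma^2_\omega(A)$ is given by Eq.~\eqref{sigma}. Under $P$ itself, $R^{-1}\Var N_{RA}\to\int\sigma_\omega^2(A)P(d\omega)<\infty$, and $Z(0)$ converges to the corresponding mixture of Gaussians.
\end{theorem}

In the second regime $R=R(N)\to\infty$ at any rate compatible with staying in the bulk, including $R\propto\sqrt N$. The position $y$ ranges over a disc $\cY$, which may depend on $N$, such that
\be
\cY=B(y_0,W),\qquad W\ge\delta R,\qquad B(y_0,W+R)\subset\Omega_\delta .
\label{window}
\ee
We write $\Av$ for the average $|\cY|^{-1}\int_{\cY}dy$.

\begin{theorem}[Intermediate and macroscopic regime]\label{th:finite}
Let $\beta>0$, let $A$ be an oval, and let $N,R\to\infty$ subject to \eqref{window}. There are random variables $V(y)\ge0$ with the following properties.

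(i) For every bounded continuous function $h$ on $\mathbb R^2$,
\be
\Av\Big|\E\,h\big(Z(y),V(y)\big)-\E\,h\big(\sqrt{V(y)}\,\cN,V(y)\big)\Big|\to0 .
\ee

(ii) One has $\limsup\Av\E V\le C$, and $\limsup\Av\PP(V\le u)\le C\sqrt u$ for all $u>0$.

In particular, $Z(y)/\sqrt{V(y)}\to\cN$ in law for all $y$ outside a subset of $\cY$ of vanishing relative area.

(iii) If all bulk limits coincide with one law $P$, and $P$ has trivial tail, then $V(y)$ may be taken equal to the constant $\sigma^2(A)$ of $P$.
\end{theorem}

The variable $V(y)$ is the explicit sum of squares \eqref{V}, with cut-offs that are removed slowly as $N\to\infty$. Theorem \ref{th:bulk} will be deduced from a statement in which the interaction plays no role.

\begin{theorem}\label{th:general}
Let $X$ be a stationary point process in the plane with density one, locally finite fourth moments and trivial tail. Suppose that $\Var N_{B(0,R)}=O(R)$ as $R\to\infty$. Then its spectral measure is absolutely continuous. For every oval $A$ one has $R^{-1}\Var N_{RA}\to\sigma^2(A)\in(0,\infty)$ and $Z(0)\to\sigma(A)\cN$ in law.
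\end{theorem}

Ergodicity could not replace the assumption on the tail. For a randomly shifted lattice, $R^{-1}\Var N_{B(0,R)}$ is bounded but does not converge \cite{Kendall}.

\section{Gaussian distribution}
\label{sec3}

In this section $X$ is an arbitrary point process in the plane.

\subsection{The filtered count}

Fix a smooth radial probability density $\eta$ supported in $B(0,1)$, and put $\eta_\ell(x)=\ell^{-2}\eta(x/\ell)$. Note that $\hat\eta(k)\ge1/2$ for $|k|\le1$. For $0<\epsilon\le1/4$ we remove the very short and very long wavelengths by means of $\psi=\eta_\epsilon-\eta_{1/\epsilon}$. This function is even, has integral zero, and satisfies
\be
|\hat\psi(k)|\le C_\epsilon\min(1,|k|^2),\qquad
|1-\hat\psi(k)^2|+|1-\hat\eta_\epsilon(k)|\le C\min(1,\epsilon|k|)+C\min(1,\epsilon/|k|).
\label{filter}
\ee
Define
\be
b=I_{RA}*\psi,\qquad f(x)=X\big(\psi(\cdot-x)\big),\qquad T(y)=\frac1{\sqrt R}\int b(x-y)f(x)\,dx .
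\ee
Thus $T$ is obtained from $Z$ on replacing $I_{RA}$ by $I_{RA}*\psi*\psi$. The variable $f(x)$ depends only on the particles within distance $1/\epsilon$ of $x$. The weight $b$ is bounded by $2$ and vanishes farther than $1/\epsilon$ from $\partial(RA)$.

By Eqs.~\eqref{decay} and \eqref{filter}, $\sup|\hat b|\le C_\epsilon\sqrt R$. Hence every square integrable function $r$ obeys
\be
\int dy\,\Big|\frac1{\sqrt R}\int b(x-y)r(x)\,dx\Big|^2\le C_\epsilon\int|r(x)|^2dx .
\label{planch}
\ee
This inequality is what curvature contributes to the argument.

\subsection{Martingale approximation}

Let $\Lambda>L\ge1/\epsilon$. Tile the plane by squares $Q$ of side $\Lambda$, independently of $y$. Let $Q^\circ$ be the set of points of $Q$ at distance greater than $L$ from its complement, and define
\be
Y_Q(y)=\frac1{\sqrt R}\int_{Q^\circ}b(x-y)f(x)\,dx,\qquad V(y)=\sum_QY_Q(y)^2 .
\label{V}
\ee

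\begin{proposition}\label{pr:mart}
Fix $\epsilon,L,\Lambda$ and numbers $m_4,\gamma$ with $\kappa^2:=\gamma^2+L/\Lambda\le1$. Let $\cY=B(y_0,W)$ with $W\ge\delta R$, and let $U=B(y_0,W+R+1/\epsilon)$. Suppose that the process $X$, which may depend on $R$, satisfies
\be
\|f(x)\|_4\le m_4,\qquad\big\|\E[f(x)|\cF_{x,L}]\big\|_2\le\gamma\qquad(x\in U).
\label{hyp}
\ee
Then, as $R\to\infty$ and uniformly for real $|s|,|t|\le t_0$,
\be
\Av\Big|\E\,e^{isV}\big(e^{itT}-e^{-t^2V/2}\big)\Big|\le C\sqrt\kappa+o(1),\qquad
\Av\big|\E V-\E T^2\big|\le C\kappa .
\label{martres}
\ee
The constant $C$ depends on $A,\delta,\epsilon,m_4,t_0$, but not on $L$, $\Lambda$ or $\gamma$.
\end{proposition}

\begin{proof}
\emph{Step 1: the martingale.} Let $Q_1,\dots,Q_n$ be the squares that meet $U$. Their total area is at most $C|\cY|$ when $R\ge\Lambda$. Mark each of them with probability $p=\kappa^2$, independently of one another and of $X$. Let $\cG_0$ be generated by the marks and by the particles in the marked squares. Let $\cG_j$ be generated by $\cG_0$ and the particles in $Q_1\cup\dots\cup Q_j$. Write $Y_j=Y_{Q_j}(y)$, which depends only on the particles in $Q_j$, and set
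\be
\Delta_j=Y_j-\E[Y_j|\cG_{j-1}],\qquad M_j=\Delta_1+\dots+\Delta_j .
\ee
For every $y$, the sequence $M_j$ is a martingale.

Define a random field $r$ that vanishes outside $U$ as follows. On $U\cap Q_j^\circ$ put $r(x)=\E[f(x)|\cG_{j-1}]$, and on the rest of $U$ put $r=f$. This field does not depend on $y$, and for $y\in\cY$
\be
T-M_n=\frac1{\sqrt R}\int b(x-y)r(x)\,dx,\qquad Y_j-\Delta_j=\frac1{\sqrt R}\int_{Q_j^\circ}b(x-y)r(x)\,dx .
\ee
Let $x\in U\cap Q_j^\circ$ and fix the marks. If $Q_j$ is marked, then $r(x)=f(x)$. Otherwise the conditioning involves only particles outside $Q_j$, and these lie farther than $L$ from $x$. Hence $\E r(x)^2\le pm_4^2+\gamma^2$. Since $|Q\setminus Q^\circ|\le4L\Lambda$, we get $\int\E r^2\le C\kappa^2|\cY|$.

Apply Eq.~\eqref{planch} to $r$ and to each $rI_{Q_j^\circ}$, and then do the same with $fI_U$ in place of $r$. This gives
\be
\Av\E\Big[(T-M_n)^2+\sum_j(Y_j-\Delta_j)^2\Big]\le C\kappa^2,\qquad\Av\E\,[T^2+V]\le C .
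\label{approx}
\ee
By the Cauchy--Schwarz inequality, $\Av\E|V-\sum_j\Delta_j^2|\le C\kappa$ and $\Av|\E T^2-\E M_n^2|\le C\kappa$. As $\E M_n^2=\sum_j\E\Delta_j^2$, the second bound in \eqref{martres} follows.

\emph{Step 2: the variance is known in advance.} For each $y$, at most $CR$ of the $Y_j$ are nonzero, and $\|Y_j\|_4+\|\Delta_j\|_4\le C_\Lambda R^{-1/2}$. Put
\be
d_j=\E[\Delta_j^2|\cG_{j-1}],\qquad\Gamma_j=d_1+\dots+d_j,\qquad V_0=\frac1p\sum_{Q_j\ \text{marked}}Y_j^2 .
\ee
The variables $\Delta_j^2-d_j$ are orthogonal, and the marks are independent of $X$. Therefore
\be
\E\Big(\sum_j\Delta_j^2-\Gamma_n\Big)^2+\E\max_jd_j^2\le\frac{C_\Lambda}R,\qquad\E(V-V_0)^2\le\frac{C_\Lambda}{pR}.
\label{sample}
\ee
It follows that $\Av\E|\Gamma_n-V_0|\le C\kappa+o(1)$. The purpose of the marks is that $V_0$ is $\cG_0$-measurable.

\emph{Step 3: the characteristic function.} We use a standard stopping argument \cite{HH}. Let $\tau$ be the largest $j\in\{0,\dots,n\}$ with $\Gamma_j\le V_0$, so that $\{\tau\ge j\}\in\cG_{j-1}$. Set
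\be
\Xi_j=\exp\Big[itM_j-\frac{t^2}2(V_0-\Gamma_j)\Big].
\ee
On $\{\tau\ge j\}$, Taylor's formula gives
\be
\big|\E[\Xi_j-\Xi_{j-1}|\cG_{j-1}]\big|\le\big|\E[e^{it\Delta_j}|\cG_{j-1}]-e^{-t^2d_j/2}\big|\le C\,\E\big[|\Delta_j|^3\big|\cG_{j-1}\big].
\ee
Summing over $j$, we find $|\E\,e^{isV_0}(\Xi_\tau-e^{-t^2V_0/2})|\le C_\Lambda R^{-1/2}$.

Both $V_0-\Gamma_\tau$ and $\Gamma_n-\Gamma_\tau$ lie between $0$ and $2|\Gamma_n-V_0|+\max_jd_j$. Moreover $\E(M_n-M_\tau)^2=\E(\Gamma_n-\Gamma_\tau)$. Hence
\be
\Av\E\big|\Xi_\tau-e^{itM_n}\big|\le|t|\big[\Av\E(\Gamma_n-\Gamma_\tau)\big]^{1/2}+\frac{t^2}2\Av\E(V_0-\Gamma_\tau)\le C\sqrt\kappa+o(1).
\ee
Finally, Eqs.~\eqref{approx} and \eqref{sample} allow us to replace $M_n$ by $T$ and $V_0$ by $V$.
\end{proof}

\subsection{Stationary processes with trivial tail}

\begin{proof}[Proof of Theorem \ref{th:general}]
By Eq.~\eqref{herz}, the mean of $R^{-1}|\hat I_{B(0,R)}(k)|^2$ over $R\in[R_1,2R_1]$ tends to $4\pi|k|^{-3}$ as $R_1\to\infty$. At $k=0$ it tends to infinity. The variance hypothesis and Fatou's lemma thus give
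\be
\int|k|^{-3}\mu(dk)<\infty,\qquad\mu(\{0\})=0 .
\label{spec}
\ee
By Eqs.~\eqref{decay} and \eqref{filter} and dominated convergence,
\be
\sup_R\E(Z-T)^2\le C\int|k|^{-3}|1-\hat\psi^2|^2d\mu\longrightarrow0\qquad(\epsilon\to0).
\label{ZT}
\ee
Fix $\epsilon$. Since $\E f(0)=0$ and the tail is trivial, reverse martingale convergence gives $\|\E[f(0)|\cF_{0,L}]\|_2\to0$. So \eqref{hyp} holds with $\kappa$ as small as we wish, once $L$ and then $\Lambda$ are large.

\emph{Absolute continuity.} Repeat Step 1 above with an arbitrary $\varphi\in C_c^\infty$ in place of $b/\sqrt R$, and with $\cY$ very large. The martingale has second moment at most $C_\Lambda\int|\varphi|^2$, by orthogonality. The remainder has averaged second moment at most $C\kappa^2\sup|\hat\varphi|^2$, by Plancherel's theorem. The law of their sum does not depend on $y$, so
\be
\int|\hat\varphi|^2|\hat\psi|^2d\mu\le C_\Lambda\int|\varphi|^2+C\kappa^2\sup|\hat\varphi|^2 .
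\ee
This extends to Schwartz functions by approximation. Let $K$ be a compact set of zero area. Take $0\le\hat\varphi\le1$ equal to one on $K$ and supported in a shrinking neighbourhood of $K$. We obtain $\int_K|\hat\psi|^2d\mu\le C\kappa^2$. Letting $\kappa\to0$ and then $\epsilon\to0$ gives $\mu(K)=0$. Thus $\mu=S(k)dk/(2\pi)^2$.

\emph{The variance.} For fixed $k=t\theta\ne0$, Eq.~\eqref{herz} yields
\be
\frac{|\hat I_{RA}(k)|^2}R=\frac{2\pi}{t^3}\Big[\varrho(\theta)+\varrho(-\theta)+2\sqrt{\varrho(\theta)\varrho(-\theta)}\,\cos\Big(Rt\,[a(\theta)+a(-\theta)]-\frac{3\pi}2\Big)\Big]+o(1).
\ee
All terms are bounded by $Ct^{-3}$, so we may integrate against $\mu$. The cosine drops out by the Riemann--Lebesgue lemma in $t$, because the width $a(\theta)+a(-\theta)$ is positive. Since $\varrho(\theta)d\theta$ is arc length, the limit is \eqref{sigma}. It is finite by \eqref{spec}. It is positive because $\mu\neq0$: the count in a small disc is an integer with mean in $(0,1)$, so it has positive variance.

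\emph{The Gaussian limit.} Put
\be
F(x,x')=f(x)f(x')-c(x'-x),\qquad c(z)=\E f(0)f(z).
\label{F}
\ee
The family $\{F(0,z):|z|\le2\Lambda\}$ is compact in $L^2$. By tail triviality,
\be
\alpha(L'):=\sup_{|x-x'|\le2\Lambda}\big\|\E[F(x,x')|\cF_{x,L'}]\big\|_2\longrightarrow0\qquad(L'\to\infty).
\label{alpha}
\ee
Now $V-\E V$ equals
\be
\frac1R\sum_Q\iint_{Q^\circ\times Q^\circ}b(x-y)\,b(x'-y)\,F(x,x')\,dx\,dx' .
\label{Vfl}
\ee
The sum has $O(R)$ terms, each bounded in $L^2$. The product of two terms whose squares are farther than $L'$ apart has expectation at most $C_\Lambda\alpha(L')$ in modulus. Hence \eqref{Vfl} tends to zero in $L^2$, uniformly in $y$.

Apply Proposition \ref{pr:mart} with $\cY=B(0,R)$ and $s=0$. The law of $T(y)$ does not depend on $y$, so
\be
\limsup_{R\to\infty}\big|\E e^{itT}-e^{-t^2\E T^2/2}\big|\le C\sqrt\kappa .
\ee
Let $\kappa\to0$, and then $\epsilon\to0$ using \eqref{ZT}. We obtain $\E e^{itZ}\to e^{-t^2\sigma^2(A)/2}$.
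\end{proof}

\section{Counting statistics for a quadratic trapping potential}
\label{sec4}

We return to the gas \eqref{H}. The main task is to verify the second condition in \eqref{hyp} without any information on the phase diagram.

\subsection{Local translations}

For a smooth, compactly supported vector field $v$, define
\be
\cD_v=\sum_jv(x_j)\cdot\nabla_j,\qquad J_v=\beta\,\cD_vH-X(\dv v).
\ee
Move all the particles by the flow of $v$, change variables, and differentiate at time zero. This gives
\be
\E\,\cD_vF=\E\,FJ_v
\label{ibp}
\ee
for every bounded $F$ with a bounded derivative along the flow. Collisions cause no difficulty: the interaction enters $\cD_vH$ only through the bounded quotients $(v(x_i)-v(x_j))/(x_i-x_j)$.

Given a unit vector $e$, choose a smooth divergence-free field $v^1$ that equals $e$ on $B(0,1)$ and is supported in $B(0,2)$. For instance, take the rotated gradient of a cut-off linear function. Put $v^{y,\ell}(x)=v^1((x-y)/\ell)$. The following estimates are proved in Appendix \ref{app}.

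\begin{lemma}\label{lem:J}
Fix $\ell\ge1$ and $\ell'\ge4\ell$. For $N$ large enough the following hold for all $y,y'\in\Omega_\delta$, with $C$ independent of $\ell$ and $\ell'$.

(a) $\E J_{v^{y,\ell}}^2\le C$.

(b) $|\E J_{v^{y,\ell}}J_{v^{y,\ell'}}|\le C(\ell/\ell')^2$.

(c) Let $u,u'$ be vector fields that are bumps at scale one, supported in $B(y,1)$ and $B(y',1)$ respectively. Then $\E J_u^2\le C$. If $|y-y'|\ge4$, then $|\E J_uJ_{u'}|\le C|y-y'|^{-2}$.
\end{lemma}

Consider an observable $F=\Theta(X(\xi_1),\dots,X(\xi_p))$, where $\Theta$ is smooth and the $\xi_i$ are smooth and supported in $B(y,\ell)$. Let $\partial_eF$ be its derivative under a rigid translation of all particles along $e$.

\begin{proposition}\label{pr:MW}
Fix $\ell\ge1$, an integer $q\geq1$ and $L\ge2\cdot4^q\ell$. For $N$ large enough, every $y\in\Omega_\delta$ and every such $F$,
\be
\big\|\E[\partial_eF|\cF_{y,L}]\big\|_1\le\frac C{\sqrt q}\,\|F\|_2 ,
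\label{MW}
\ee
where $C$ depends only on $\beta$ and $\delta$. Consequently, if $\xi$ ranges over bumps at scale one around $y$ with common constants,
\be
\lim_{L\to\infty}\limsup_{N\to\infty}\ \sup_{y\in\Omega_\delta,\ \xi}\big\|\E[\nu(\xi)|\cF_{y,L}]\big\|_2=0 .
\label{forget}
\ee
\end{proposition}

\begin{proof}
Let $v=q^{-1}\sum_{i=1}^qv^{y,4^i\ell}$. Parts (a) and (b) of Lemma \ref{lem:J} give $\E J_v^2\le C/q$. Since $v=e$ on $B(y,\ell)$, we have $\cD_vF=\partial_eF$. Any bounded $\cF_{y,L}$-measurable variable $G$ is unchanged by the flow of $v$. Hence $\E\,G\,\partial_eF=\E\,GFJ_v$ by \eqref{ibp}, and \eqref{MW} follows.

For the second claim, write
\be
\xi=\xi*\eta_\ell+\dv\zeta,\qquad\zeta(x)=\int dz\,\eta_\ell(z)\int_0^1z\,\xi(x-sz)\,ds .
\ee
The function $\ell^2\,\xi*\eta_\ell$ is a bump at scale $\ell$, so $\|\nu(\xi*\eta_\ell)\|_1\le C\ell^{-2}$. Also $\nu(\dv\zeta)=\partial_{e_1}X(\zeta_1)+\partial_{e_2}X(\zeta_2)$, with $\|X(\zeta_i)\|_2\le C_\ell$. Apply \eqref{MW} in a disc containing the support of $\zeta$, and let $q\to\infty$ and then $\ell\to\infty$. This proves \eqref{forget} for the $L^1$ norm. The $L^2$ statement follows by interpolation with \eqref{input}.
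\end{proof}

\subsection{Bulk regime: $N\to\infty$ before $R\to\infty$}

\begin{proof}[Proof of Theorem \ref{th:bulk}]
We check the hypotheses of Theorem \ref{th:general} for $P_\omega$. The bound \eqref{input} passes to $P$, with $\nu=X-dx$, for bumps at all scales $\ell\ge1$ and in all positions.

\emph{Translation invariance.} Let $F$ be as in Proposition \ref{pr:MW}, with $y=0$ in the limiting coordinates and with $\Theta$ and its first derivatives bounded. Let $G$ be a continuous function, with $|G|\le1$, of finitely many smooth linear statistics supported in $\{|x|>L\}$. The variable $G\,\partial_eF$ is continuous and uniformly integrable. So \eqref{MW} gives, under $P$,
\be
|\E\,G\,\partial_eF|\le Cq^{-1/2}\sup|F| .
\ee
By approximation this holds for all $\cF_{0,L}$-measurable $G$ with $|G|\le1$. If $G$ is tail measurable, then $q$ is arbitrary and $\E\,G\,\partial_eF=0$. This applies to every translate of $F$, so $\E\,GF$ is unchanged when $F$ is translated. Using a countable determining family of observables, almost every $P_\omega$ is invariant under rational translations. By continuity it is invariant under all translations.

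\emph{Trivial tail.} This is a general property of the decomposition. Let $B$ belong to a countable algebra generating all events. Since $\cF_{0,n}$ is countably generated and contains $\cT$, the function $P(B|\cF_{0,n})$ is also a version of $P_\omega(B|\cF_{0,n})$ for almost every $\omega$. As $n\to\infty$ it converges almost surely to $P(B|\cT)$, which is $P_\omega$-almost surely the constant $P_\omega(B)$. So under $P_\omega$ the tail is independent of every such $B$, and it is trivial.

\emph{Moments.} Fourth moments are locally finite under $P$, hence under almost every $P_\omega$. The density $\lambda_\omega$ of $P_\omega$ equals the $P_\omega$-mean of $X(\eta_\ell)$ for every $\ell$. Thus $\E|\lambda_\omega-1|\le\|\nu(\eta_\ell)\|_1\le C\ell^{-2}$ for all $\ell\ge1$, and $\lambda_\omega=1$.

The spectral measures satisfy $\E\,\mu_\omega(B(0,1/\ell))\le4\,\E\,\nu(\eta_\ell)^2$. For $\ell\ge1$ this is at most $C\ell^{-4}$. For $\ell\le1$ we use that, for any finite signed measure $\lambda$, the Cauchy--Schwarz inequality gives
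\be
\int\big|\lambda(\eta_\ell(\cdot-x))\big|^2dx\le C\ell^{-2}\int|\lambda|\big(B(z,2)\big)\,|\lambda|(dz).
\label{small}
\ee
Taking for $\lambda$ the restriction of $\nu$ to $B(0,2)$ and using stationarity, we get $\E\,\nu(\eta_\ell)^2\le C\ell^{-2}$. Summing over dyadic values of $\ell$ shows that $\E\int|k|^{-3}d\mu_\omega<\infty$. By Eq.~\eqref{decay}, under $P_\omega$,
\be
R^{-1}\Var N_{RA}\le C\int|k|^{-3}d\mu_\omega<\infty .
\ee
Theorem \ref{th:general} therefore applies to almost every phase. The statements about $P$ follow by dominated convergence, since all phases have the same density.
\end{proof}

\subsection{Intermediate and macroscopic regime: $1\ll R\lesssim\sqrt N$}

The finite gas is not stationary, and the average over $y$ takes the place of stationarity. We assume \eqref{window} throughout. Besides $Z$ and $T$ we use the smoothed count
\be
Z_\epsilon(y)=R^{-1/2}\,\nu(g_y),\qquad g_y=I_{y+RA}*\eta_\epsilon .
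\ee

\begin{lemma}\label{lem:filter}
For fixed $\epsilon$ and $N$ large, with $C$ independent of $\epsilon$,
\be
\Av\E Z^2\le C,\qquad\Av\E\big[(Z-T)^2+(Z-Z_\epsilon)^2\big]\le C(\epsilon+1/R).
\ee
\end{lemma}

\begin{proof}
Let $\varphi$ be a bump at scale $W+R$ that equals one on $B(y_0,(1+\delta/4)(W+R))$ and is supported in $B(y_0,(1+\delta/2)(W+R))\subset\Omega_{\delta/2}$. For $y\in\cY$ and $N$ large, the variables $Z$, $T$ and $Z_\epsilon$ are linear statistics of $\varphi\nu$. Define
\be
\mu_N(dk)=\frac{\E|\widehat{\varphi\nu}(k)|^2}{(2\pi)^2|\cY|}\,dk .
\ee
By Plancherel's theorem,
\be
\mu_N\big(B(0,1/\ell)\big)\le\frac4{|\cY|}\int\E\big|\nu\big(\varphi\,\eta_\ell(\cdot-x)\big)\big|^2dx .
\ee
This is at most $C\ell^{-4}$ for $1\le\ell\le R$, by \eqref{input}. It is at most $C\ell^{-2}$ for $\ell\le1$, by \eqref{small}.

Now consider the measure $R^{-1}|\hat I_{RA}|^2\mu_N$. By \eqref{decay} it gives mass at most $C/R$ to $\{|k|\le1/R\}$. It gives mass at most $C\min(t,1/t)$ to each shell $\{t\le|k|\le2t\}$ with $t\ge1/R$. Again by Plancherel's theorem, $\Av\E Z^2$, $\Av\E(Z-T)^2$ and $\Av\E(Z-Z_\epsilon)^2$ are bounded by the integrals of $1$, $|1-\hat\psi^2|^2$ and $|1-\hat\eta_\epsilon|^2$ against this measure. Summing over dyadic shells with the help of \eqref{filter} proves the lemma.
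\end{proof}

The next lemma prevents the limit from degenerating.

\begin{lemma}\label{lem:atom}
For all $u>0$, $\limsup_N\Av\PP(|Z|\le u)\le Cu$.
\end{lemma}

\begin{proof}
Fix $y\in\cY$. Choose between $cR$ and $CR$ points $z_i$ on the boundary of $y+RA$, at mutual distances at least $4$, and let $n_i$ be the inner normals there. Let $0\le\zeta\le1$ be smooth, equal to one on $B(0,1/2)$ and supported in $B(0,1)$. Put
\be
v_i=n_i\,\zeta(\cdot-z_i),\qquad v=R^{-1/2}\sum_iv_i .
\ee
The points lie on a convex curve, so $\sum_{j\ne i}|z_i-z_j|^{-2}\le C$. Lemma \ref{lem:J}(c) gives $\E J_v^2\le C$.

We have $\cD_vZ_\epsilon=R^{-1}\sum_iX(\xi_i)$, where $\xi_i=v_i\cdot\nabla g_y$. The gradient of $I_{y+RA}$ is the inner normal times arc length. Hence $\int\xi_i\ge c$ for $R$ large, with $c>0$ independent of $\epsilon$. For fixed $\epsilon$ the $\xi_i$ are bumps at scale one, and if $|z_i-z_j|>L+1$ then
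\be
|\E\,\nu(\xi_i)\nu(\xi_j)|\le C_\epsilon\big\|\E[\nu(\xi_i)|\cF_{z_i,L}]\big\|_2 .
\ee
By \eqref{forget}, $R^{-1}\sum_i\nu(\xi_i)\to0$ in $L^2$, uniformly in $y$. So $\cD_vZ_\epsilon$ is a constant bounded below, plus a term that vanishes in $L^2$.

Choose a smooth $\phi$ with $0\le\phi'\le1$, $|\phi|\le3u$, and $\phi'=1$ on $[-2u,2u]$. Equation \eqref{ibp} gives
\be
c\,\PP(|Z_\epsilon|\le2u)\le\E\,\phi'(Z_\epsilon)\cD_vZ_\epsilon+o(1)=\E\,\phi(Z_\epsilon)J_v+o(1)\le Cu+o(1).
\ee
By Lemma \ref{lem:filter}, $\limsup\Av\PP(|Z|\le u)\le Cu+C\epsilon/u^2$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
For fixed $\epsilon$ and $N$ large, the disc $U$ of Proposition \ref{pr:mart} lies in $\Omega_{\delta/2}$. There $f(x)=\nu(\psi(\cdot-x))$. By \eqref{input} and \eqref{forget}, the hypothesis \eqref{hyp} holds for large $N$, with $\kappa$ as small as we wish.

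For each integer $j\ge4$ take $\epsilon=1/j$ and $t_0=j$. Choose $L$ and $\Lambda$ so that both bounds in \eqref{martres} are below $1/j$ for large $N$. Let $j=j(N)\to\infty$ slowly enough that these bounds and Lemma \ref{lem:filter} remain valid, and define $V(y)$ by \eqref{V}. Then $\Av\E[Z^2+V]\le C$, and for all real $s,t$
\be
\Av\big|\E\,e^{isV+itZ}-\E\,e^{isV+it\sqrt V\cN}\big|\to0 .
\ee
Fourier inversion gives (i) for Schwartz functions $h$. The moment bound extends it to bounded continuous $h$.

For (ii), part (i) and Lemma \ref{lem:atom} give
\be
\PP(|\cN|\le1)\,\Av\PP(V\le u)\le\Av\PP\big(|\sqrt V\cN|\le\sqrt u\big)\le\Av\PP\big(|Z|\le2\sqrt u\big)+o(1)\le C\sqrt u+o(1).
\ee
Next apply (i) to $h(z,v)=g(z/\sqrt{\max(v,u)})$ and let $u\to0$. We obtain $\Av|\E g(Z/\sqrt V)-\E g(\cN)|\to0$ for bounded continuous $g$, whatever value the ratio is given when $V=0$. Markov's inequality and a countable convergence-determining family of functions $g$ yield the statement about most positions.

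For (iii), the law $P$ is its own pure phase, so it satisfies the hypotheses of Theorem \ref{th:general}. Fix $\epsilon,L,\Lambda$. Define $F(x,x')$ by \eqref{F}, with $c$ computed under $P$. Let $\alpha_N(L')$ be the quantity \eqref{alpha} for the finite gas, with $x\in U$. We claim that
\be
\lim_{L'\to\infty}\limsup_N\alpha_N(L')=0 .
\label{alphaN}
\ee
Let $F_K$ be the mean of $F(x+z,x'+z)$ over $z\in B(0,K)$. The difference $F-F_K$ is an integral of derivatives $\partial_e$ of translates of $F$. By \eqref{MW}, for fixed $K$ its conditional expectation given $\cF_{x,L'}$ vanishes in $L^1$ in the limit \eqref{alphaN}, uniformly in $x,x'$.

On the other hand, along any sequence $x_N\in U$ the gas seen from $x_N$ converges to $P$, and $F_K$ is continuous and uniformly integrable. So $\limsup_N\sup_{x,x'}\|F_K\|_1$ is at most the same supremum computed under $P$. The latter tends to zero as $K\to\infty$, by \eqref{alpha}. This proves \eqref{alphaN} for the $L^1$ norm. It follows for the $L^2$ norm because $F$ is bounded in $L^4$.

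By \eqref{alphaN}, the sum \eqref{Vfl} again tends to zero in $L^2$, uniformly in $y$. It now equals $V-\E_PV$, where $\E_P$ is the average under $P$. Choose $L$ so that \eqref{hyp} holds for $P$ as well. Proposition \ref{pr:mart} applied to $P$ gives $\Av|\E_PV-\E_PT^2|\le C\kappa$. Applied to the finite gas, it then gives
\be
\limsup_N\Av\big|\E e^{itT}-e^{-t^2\E_PT^2/2}\big|\le C\sqrt\kappa .
\ee
Let $\kappa\to0$ and then $\epsilon\to0$, using Lemma \ref{lem:filter}, Eq.~\eqref{ZT} and $\E_PZ^2\to\sigma^2(A)$. We find $\Av|\E e^{itZ}-e^{-t^2\sigma^2(A)/2}|\to0$, which proves (iii).
\end{proof}

\section{Conclusions}
\label{sec5}

The Gaussian character of $N_A$, on which the free-fermion analysis of \cite{CLM} is built, persists in two dimensions at every coupling of the harmonically trapped Coulomb gas, and so for every Laughlin filling $1/m$. For ovals it holds in almost every pure phase of a bulk limit, with the variance \eqref{sigma}. In the finite gas it holds for most bulk positions of the oval, with a possibly random variance. The proof does not need to know whether the gas is a fluid.

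Three questions remain. First, we do not decide whether several phases occur. If phases with different values of \eqref{sigma} coexist in a bulk limit, Theorem \ref{th:bulk} shows that the limit law is a true mixture. Second, Theorem \ref{th:finite} does not cover one prescribed macroscopic domain, such as a disc centred in the trap. Third, the bound \eqref{planch} fails for domains with straight sides. For these we expect the answer to depend on the phase, since a side may be aligned with the rows of an ordered state.

Finally, for $m>1$ the free-fermion relation between $\chi(s)$ and the reduced density matrix no longer applies, and we make no claim about the entanglement entropy. It would be interesting to know whether a similar argument, with no rate of clustering, gives Gaussian fluctuations of the entanglement spectrum.

\appendix

\section{The cost of deforming the gas}
\label{app}

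Here we prove Lemma \ref{lem:J}. Vectors are treated as complex numbers. The symbol $o(1)$ refers to $N\to\infty$ at fixed scales, uniformly in $y\in\Omega_\delta$.

\subsection{Preliminary bounds}

Call $\xi$ a \emph{far field at scale $\ell$} if $|\nabla^j\xi(z)|\le C_j(\ell+|z-y|)^{-2-j}$ for all $j\ge0$. Then
\be
\|\nu(\xi)\|_2\le C\ell^{-2}+o(1).
\label{far}
\ee
To see this, split $\xi$ by a dyadic partition of unity around $y$, stopping at a radius $c\sqrt N$ small enough to stay in $\Omega_{\delta/2}$. The piece at scale $2^i\ell$ is $(2^i\ell)^{-2}$ times a bump, so \eqref{input} applies. The remainder has the form $N^{-1}g(\cdot/\sqrt N)$ with $|g|+|\nabla g|\le C$. Its contribution is bounded, and tends to zero by \eqref{circ}.

We also need two-variable versions of these bounds. Let $k(x,z)$ be a bump at scale $\ell$ in $x$, and a bump or a far field at scale $\ell$ in $z$, with the corresponding bounds on mixed derivatives. Bumps are again supported in the bulk. Then
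\be
\E\Big|\iint k\,d\nu\,d\nu\Big|\le C\quad\text{(bump in $z$)},\qquad
\E\Big|\iint k\,d\nu\,d\nu\Big|\le C\ell^{-2}+o(1)\quad\text{(far field in $z$)}.
\label{two}
\ee
Indeed, expand $k$ in a Fourier series in $x$ on a square of side $C\ell$, and multiply by a cut-off. This writes $k$ as a rapidly convergent sum of products. To each product we apply the Cauchy--Schwarz inequality, with \eqref{input} or \eqref{far}.

Next, \eqref{ibp} gives $\E J_uJ_v=\E\,\cD_uJ_v$. With $w=(u\cdot\nabla)v$ we have $\cD_u\cD_vH=H''(u,v)+\cD_wH$, where $H''$ is the Hessian of $H$. Also $\beta\,\E\,\cD_wH=\E X(\dv w)$, by \eqref{ibp} with $F=1$. Since $\dv w-u\cdot\nabla\dv v=\tr(\nabla u\nabla v)$, it follows that
\be
\E J_uJ_v=\beta\,\E H''(u,v)+\E X\big(\tr(\nabla u\nabla v)\big).
\label{JJ}
\ee
Explicitly,
\be
H''(u,v)=\frac12\sum_{i\ne j}K(x_i,x_j)+\pi X(u\cdot v),\qquad K(x,z)=\re\frac{[u(x)-u(z)][v(x)-v(z)]}{(x-z)^2}.
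\label{hess}
\ee
Finally, we use two elementary facts about the droplet. The potential
\be
\mathcal U(x)=-\int_D\ln|x-z|\,dz+\frac\pi2|x|^2
\ee
is constant on $D$. Equivalently, $\int_D(x-z)^{-1}dz=\pi\bar x$ for $x\in D$. Here and below $dz$ is the area element.

\subsection{Proof of (a)}

Take $u=v=v^{y,\ell}$. The last term of \eqref{JJ} is at most $C\ell^{-2}\,\E X(B(y,2\ell))\le C$. Substituting $X=I_Ddx+\nu$ in \eqref{hess} gives
\be
H''(v,v)=\frac12\Big[\int_D\Phi+\pi\int|v|^2\Big]+\nu(\Phi)+\frac12\iint_{x\ne z}K\,d\nu\,d\nu,\qquad
\Phi(x)=\int_DK(x,z)\,dz+\pi|v(x)|^2 .
\label{split}
\ee
The flow $\phi_t$ of $v$ preserves area and moves only points of $D$. Hence, for every $x\in\mathbb C$,
\be
-\int_D\ln|\phi_t(x)-\phi_t(z)|\,dz+\frac\pi2|\phi_t(x)|^2=\mathcal U(\phi_t(x))=\mathcal U(x).
\ee
Differentiating twice at $t=0$, with $w=(v\cdot\nabla)v$, we get
\be
\Phi(x)+w(x)\cdot\nabla\mathcal U(x)+\int w(z)\cdot\frac{x-z}{|x-z|^2}\,dz=0 .
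\ee
The middle term vanishes, and $\dv w=\sum_{a,b}\partial_a\partial_b(v_av_b)$. Therefore
\be
\Phi(x)=-\int\ln|x-z|\sum_{a,b}\partial_a\partial_b(v_av_b)(z)\,dz .
\ee
Integrate this over $x\in D$, using that $-\int_D\ln|x-z|dx$ is a constant minus $\pi|z|^2/2$. We find $\int_D\Phi=-\pi\int|v|^2$, so the bracket in \eqref{split} is zero. By scaling, $\ell^{-2}\Phi$ is a far field at scale $\ell$. Hence $\E|\nu(\Phi)|\le C+o(1)$ by \eqref{far}.

It remains to bound the double integral. The kernel $K$ vanishes unless $x$ or $z$ lies in $B(y,2\ell)$. For $|x-z|\le C\ell$ it obeys $|\nabla^jK|\le C_j\ell^{-2}|x-z|^{-j}$. Split it by a smooth dyadic partition of unity in $x-z$.
\begin{itemize}
\item The part with $|x-z|\le2$ is bounded by $C\ell^{-2}$ and is supported on $O(\ell^2)$ pairs of unit discs. Its expected contribution is at most $C$.
\item The part with $|x-z|\sim\rho$, for dyadic $1\le\rho\le C\ell$, is a sum of $O(\ell^2/\rho^2)$ terms, each $\ell^{-2}$ times a two-variable bump at scale $\rho$. By \eqref{two} it contributes at most $C\rho^{-2}$, which is summable in $\rho$.
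\item In the part with $|x-z|\ge8\ell$ at most one point lies in the support of $v$. By symmetry we may replace $K$ by $2\re[v(x)^2/(x-z)^2]$. With the cut-off included, this is a bump in $x$ and a far field in $z$. It contributes at most $C\ell^{-2}+o(1)$.
\end{itemize}
This proves (a).

\subsection{Proof of (b)}

Take $u=v^{y,\ell}$ and $v=v^{y,\ell'}$. Since $v=e$ near the support of $u$, the last term of \eqref{JJ} vanishes, and
\be
[u(x)-u(z)][v(x)-v(z)]=u(x)[e-v(z)]+u(z)[e-v(x)] .
\ee
Let $\phi_t$ be the flow of $v$. Differentiating $\int_D[\phi_t(x)-\phi_t(z)]^{-1}dz=\pi\overline{\phi_t(x)}$ at $t=0$ gives
\be
\int_D\frac{e-v(z)}{(x-z)^2}\,dz=-\pi\bar e\qquad\text{for }x\in B(y,\ell').
\ee
This cancels the term $\pi X(u\cdot v)=\pi X(\re u\bar e)$ in \eqref{hess}. We are left with
\be
H''(u,v)=\sum_j\re\big[u(x_j)G(x_j)\big],\qquad G(x)=\int\frac{e-v(z)}{(x-z)^2}\,\nu(dz).
\ee
The function $G$ is holomorphic in $B(y,\ell')$. So its supremum on $B(y,\ell'/2)$, which contains the support of $u$, is at most $C$ times the mean of $|G|$ on the circle $|x-y|=3\ell'/4$. For $x$ on that circle the integrand is a far field at scale $\ell'$. By \eqref{far},
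\be
\E|H''(u,v)|\le C\,\|X(B(y,2\ell))\|_2\,\big[\ell'^{-2}+o(1)\big]\le C(\ell/\ell')^2+o(1),
\ee
which proves (b).

\subsection{Proof of (c)}

If $|y-y'|\ge4$, the supports are disjoint, and
\be
H''(u,u')=-\sum_{i,j}\re\frac{u(x_i)u'(x_j)}{(x_i-x_j)^2}.
\ee
The second bound in (c) follows from the moment bound on the counts in unit discs.

For the first bound, let $\varphi$ be smooth and radial about $y$, equal to one on $B(y,2)$ and supported in $B(y,3)$. For $v=u$ the kernel is
\be
K(x,z)=K(x,z)\varphi(x)\varphi(z)+\re\frac{u(x)^2[1-\varphi(z)]+u(z)^2[1-\varphi(x)]}{(x-z)^2}.
\ee
The first term, together with the one-body terms of \eqref{JJ} and \eqref{hess}, contributes at most $C\,\E X(B(y,3))^2\le C$. The rest of $H''(u,u)$ equals $\sum_j\re[u(x_j)^2G(x_j)]$, where now
\be
G(x)=\int\frac{1-\varphi(z)}{(x-z)^2}\,X(dz).
\ee
For $x\in B(y,2)$, Newton's theorem gives $\int_D[1-\varphi(z)](x-z)^{-1}dz=\pi\bar x-\pi(\bar x-\bar y)$, which is constant. Its derivative in $x$ vanishes, so $X$ may be replaced by $\nu$ in $G$. As in (b), holomorphy and \eqref{far} give $\|\sup_{B(y,1)}|G|\,\|_2\le C$. The Cauchy--Schwarz inequality completes the proof. \qed

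\begin{thebibliography}{99}

\bibitem{KL} I. Klich and L. Levitov, Phys. Rev. Lett. {\bf 102}, 100502 (2009).

\bibitem{CMV} P. Calabrese, M. Mintchev, and E. Vicari, EPL {\bf 98}, 20003 (2012).

\bibitem{CLM} P. Calabrese, P. Le Doussal, and S. N. Majumdar, \emph{Random matrices and entanglement entropy of trapped Fermi gases}, Phys. Rev. A {\bf 91}, 012303 (2015), arXiv:1411.4421.

\bibitem{CL} O. Costin and J. L. Lebowitz, Phys. Rev. Lett. {\bf 75}, 69 (1995).

\bibitem{Sosh} A. Soshnikov, J. Stat. Phys. {\bf 100}, 491 (2000).

\bibitem{FL} P. J. Forrester and J. L. Lebowitz, \emph{Local central limit theorem for determinantal point processes}, arXiv:1311.7126.

\bibitem{SLMS} N. R. Smith, P. Le Doussal, S. N. Majumdar, and G. Schehr, \emph{Full counting statistics for interacting trapped fermions}, arXiv:2106.05014.

\bibitem{Killip} R. Killip, Int. Math. Res. Not. {\bf 2008}, rnn007 (2008).

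\bibitem{BMP} P. Bourgade, K. Mody, and M. Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, arXiv:2103.06841.

\bibitem{Gin} J. Ginibre, J. Math. Phys. {\bf 6}, 440 (1965).

\bibitem{LMS} B. Lacroix-A-Chez-Toine, S. N. Majumdar, and G. Schehr, Phys. Rev. A {\bf 99}, 021602 (2019).

\bibitem{Laughlin} R. B. Laughlin, Phys. Rev. Lett. {\bf 50}, 1395 (1983).

\bibitem{MY} Ph. A. Martin and T. Yalcin, J. Stat. Phys. {\bf 22}, 435 (1980).

\bibitem{Leb} J. L. Lebowitz, Phys. Rev. A {\bf 27}, 1491 (1983).

\bibitem{JLM} B. Jancovici, J. L. Lebowitz, and G. Manificat, J. Stat. Phys. {\bf 72}, 773 (1993).

\bibitem{CLWH} J. M. Caillol, D. Levesque, J. J. Weis, and J. P. Hansen, J. Stat. Phys. {\bf 28}, 325 (1982).

\bibitem{LS} T. Lebl\'e and S. Serfaty, Geom. Funct. Anal. {\bf 28}, 443 (2018).

\bibitem{BBNY} R. Bauerschmidt, P. Bourgade, M. Nikula, and H.-T. Yau, Adv. Theor. Math. Phys. {\bf 23}, 841 (2019).

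\bibitem{Ser} S. Serfaty, \emph{Gaussian fluctuations and free energy expansion for Coulomb gases at any temperature}, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 59}, 1074 (2023). Numbering refers to arXiv:2003.11704, version of September 2021.

\bibitem{L1} T. Lebl\'e, \emph{The two-dimensional one-component plasma is hyperuniform}, arXiv:2104.05109.

\bibitem{L2} T. Lebl\'e, \emph{DLR equations, number-rigidity and translation-invariance for infinite-volume limit points of the 2DOCP}, arXiv:2410.04958.

\bibitem{LR} R. Lachi\`eze-Rey, \emph{From smooth to discontinuous kernels: a variance transfer principle for hyperuniform processes}, arXiv:2606.22940.

\bibitem{BL} J. Boursier and T. Lebl\'e, \emph{Existence of a fluid phase for the two-dimensional one-component plasma}, arXiv:2611.17174.

\bibitem{Gordin} M. I. Gordin, Soviet Math. Dokl. {\bf 10}, 1174 (1969).

\bibitem{PW} M. Peligrad and W. B. Wu, Ann. Probab. {\bf 38}, 2009 (2010).

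\bibitem{CJ} F. Comets and M. Jan\v{z}ura, J. Appl. Probab. {\bf 35}, 608 (1998).

\bibitem{Mermin} N. D. Mermin, Phys. Rev. {\bf 176}, 250 (1968).

\bibitem{FP} J. Fr\"ohlich and C. Pfister, Commun. Math. Phys. {\bf 81}, 277 (1981).

\bibitem{AS} S. Armstrong and S. Serfaty, Ann. Probab. {\bf 49}, 46 (2021).

\bibitem{CGZ} D. Chafa\"{\i}, N. Gozlan, and P.-A. Zitt, Ann. Appl. Probab. {\bf 24}, 2371 (2014).

\bibitem{Herz} C. S. Herz, Ann. of Math. {\bf 75}, 81 (1962).

\bibitem{DVJ} D. J. Daley and D. Vere-Jones, \emph{An Introduction to the Theory of Point Processes}, Vol. I, 2nd ed. (Springer, 2003), Chap. 8.

\bibitem{Kendall} D. G. Kendall, Quart. J. Math. {\bf 19}, 1 (1948).

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application} (Academic Press, 1980).

\end{thebibliography}

\end{document}
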